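\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amsfonts,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Instance-optimal tree inference with leading constant one}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that knowing a binary tree in advance saves very few queries when its leaves must be identified from their pairwise distances.
It gives a randomized polynomial-time algorithm that infers every ultrametric binary tree with $n$ leaves and distinct internal node heights using $\OPT+O(n\log^*n)$ expected queries, where $\OPT$ is the cost of the best algorithm that is told the weighted tree.
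An additive $\Omega(n)$ is unavoidable, and the upper bound extends to binary trees with generic weights.
It also shows that Hein's algorithm can exceed $\OPT$ by a factor of $\Omega(\log n)$, which answers a question of Gardiner et al.
\end{abstract}

\section{Introduction}
A weighted tree is determined by the distances between its leaves. In phylogenetics each distance has to be measured, and so the aim is to recover the tree from as few measurements, or \emph{queries}, as possible.

The worst case is known up to a constant factor. For $n$ leaves and degree at most $k$, Gardiner et al.~\cite{gardiner} proved that Hein's algorithm~\cite{hein} uses $O(nk\log_k n)$ queries. The algorithms of~\cite{brodal,devroye} achieve the same order. Matching lower bounds are given in~\cite{king} for deterministic algorithms and in~\cite{bastide} for randomized ones.

Many trees are easier than the worst case, and~\cite{gardiner} showed that Hein's algorithm needs fewer queries on certain unbalanced binary trees. That led its authors to a demanding benchmark: the best algorithm that already knows the tree, and only has to work out which leaf is which. They asked whether Hein's algorithm is always within a constant factor $\eta$ of it. Benchmarks of this kind define instance optimality~\cite{afshani}.

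This paper shows that Hein's algorithm is not, but that for generic binary trees another algorithm meets the benchmark up to an \emph{additive} $O(n\log^*n)$, where $\log^*$ is the iterated logarithm (Theorem~\ref{thm:main}). Its ratio $\eta$ is bounded on all such trees, and tends to $1$ whenever the benchmark grows faster than $n\log^*n$. A single algorithm therefore attains the optimal leading constant on all of these trees at once, balanced or not. The additive term cannot be reduced to $o(n)$.

The difficulty is that the informed algorithm need not insert leaves one at a time. A query between two unplaced leaves tells it their common ancestor, and so makes progress on both. No closed form for its cost is found here. Instead, states of partial knowledge are given prices, and any prices that no query can lower by more than $1$ on average give a lower bound. The new algorithm makes a query whenever its current prices violate that condition, and takes in a new leaf only when they satisfy it. Its cost is then bounded by the same quantity that bounds its competitor from below.

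The prices are proportional to queue lengths, an idea from back-pressure scheduling~\cite{tassiulas,neely}. Fictitious items are used to cover shortages, in the spirit of~\cite{jiang}. Dividing a tree along the subtree spanned by a random sample also appears in~\cite{devroye}.

\section{Preliminaries}
\subsection{Problem definition}
\begin{definition}
A \emph{clock tree} is a rooted tree with positive edge weights in which every internal node has two children, all leaves are equally far from the root, and no two internal nodes have the same height above the leaves.
\end{definition}

The $n$ leaves of a hidden clock tree $R$ carry distinct labels. A query names two labels $x,y$ and returns the distance $d(x,y)$. An algorithm must output the labelled weighted tree, or equivalently all pairwise distances. It may be randomized, but it may not err. The requirement that the leaves be equally far from the root is removed in Section~\ref{sec:general}.

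An \emph{informed} algorithm is given $R$ and its weights, but not the labelling. Let $\OPT(R)$ be the least expected number of queries made by an informed algorithm when the labelling is uniformly random. The minimum is attained by a deterministic algorithm.

Write $x\wedge y$ for the lowest common ancestor of $x$ and $y$. Its height is $d(x,y)/2$, so a query identifies $x\wedge y$ to any algorithm that knows the height of that node. A node is \emph{under} $v$ if it is $v$ or a descendant of $v$.

\subsection{Order of magnitude of the benchmark}
Let $N_S(v)\le N_L(v)$ be the numbers of leaves under the two children of $v$, and let
\[\Phi(R)=\sum_{v\text{ internal}}N_S(v).\]
Call the edge to the smaller child \emph{light}, with ties broken arbitrarily. Then $\Phi(R)/n$ is the average number of light edges above a leaf, and $n-1\le\Phi(R)\le n\log_2n$.

The \emph{pivot algorithm} orders the leaves at random and queries the first against all the others. Leaves that give the same answer form a subtree attached to the path from the first leaf to the root. These subtrees are inferred recursively. The following rough estimate will be needed. Its lower bound counts queries node by node, as in~\cite{king,bastide}.

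\begin{lemma}\label{lem:rough}
The pivot algorithm makes at most $2\Phi(R)$ queries in expectation, and
\[\tfrac14\bigl(\Phi(R)-n/2\bigr)\le\OPT(R)\le2\Phi(R).\]
In particular, $\OPT(R)\ge\Phi(R)/16$ for $n\ge3$.
\end{lemma}
\begin{proof}
The pivot algorithm queries a pair with $x\wedge y=v$ only if $x$ or $y$ comes first among the leaves under $v$. The expected number of such queries is at most $2N_S(v)N_L(v)/(N_S(v)+N_L(v))\le2N_S(v)$.

For the lower bound, fix an internal node $v$ whose children are not both leaves. This excludes at most $n/2$ nodes, each with $N_S=1$. Reveal the positions of all labels not under $v$. Whenever a query has both labels under $v$, reveal their positions too. The revealed positions determine all answers so far, and the other labels are uniformly distributed over the remaining leaves.

Suppose that $a_1$ and $a_2$ leaves remain unrevealed under the two children. Put $M=\min(a_1,a_2)$ and $p=M/(a_1+a_2)$. Initially $M=N_S(v)$. At the end $M=0$, since otherwise two unrevealed labels under different children could be exchanged, changing the labelled tree but none of the answers.

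Revealing one label lowers $M$ by at most $2p$ in expectation. Let $\pi$ be the probability that a given query under $v$ has common ancestor $v$. If one of its labels is unrevealed, then $\pi\ge p$. If both are, then
\[\pi=\frac{2a_1a_2}{(a_1+a_2)(a_1+a_2-1)}\ge p,\]
and $\pi$ is also at least the expected value of $p$ after the first label is revealed. Hence the query lowers $M$ by at most $4\pi$ in expectation. The expected number of queries with common ancestor $v$ is therefore at least $N_S(v)/4$. Summing over $v$ gives the result.
\end{proof}

\section{Bounds on a location game}
This section solves a game on a known tree. Section~\ref{sec:upper} will play that game on a coarse version of the hidden tree.

Let $B$ be a rooted binary tree with $b\ge2$ leaves, called \emph{sites}. A hidden \emph{placement} assigns each of $N$ \emph{tokens} to a site, with sharing allowed. A \emph{move} names either two tokens, or a token and a site, and returns their lowest common ancestor in $B$. The second kind of move is a \emph{probe}. The game ends when only one of the $b^N$ placements agrees with the answers. Let $G(\nu)$ be the least expected number of moves when the placement has distribution $\nu$.

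Fix a probability distribution $q$ on the sites, and an integer $\lambda\ge4$ such that $q(c)\ge2^{-\lambda}$ for every site $c$. The \emph{mass} $q(v)$ of a node is the total probability of the sites under it. Let $\mu$ place the tokens independently according to $q$. Let $\nu$ be arbitrary, and let
\[K=\KL(\nu\,\|\,\mu)\]
be the relative entropy in natural units. The aim is to come close to $G(\nu)$ while knowing only $q$.

Suppose a token is known to be under $v$. A \emph{heavy probe} compares it with the site reached from $v$ by always taking a child of largest mass. This either locates the token or confines it to a node of mass at most $q(v)/2$. Thus $\lambda$ probes locate any token, and $G(\nu)\le N\lambda$.

\subsection{Blocks and reactions}
A \emph{block at $v$} is a constraint of one of two kinds.
\begin{itemize}
\item A \emph{single} says that one given token is under $v$. It is \emph{finished} if $v$ is a site.
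\item A \emph{split} has two disjoint non-empty sets of tokens, called its \emph{sides}. It says that one side is under one child of $v$ and the other side is under the other child, without saying which is which.
\end{itemize}

\begin{lemma}\label{lem:blocks}
At every stage, the tokens are partitioned into blocks so that a placement agrees with the answers exactly when it satisfies every block. A move alters only the blocks of the tokens it names, and performs at most one merger of two blocks. A split changes only by merging or by dissolving completely into singles.
\end{lemma}
\begin{proof}
Initially each token is a single at the root. Consider adding a constraint ``$x$ is under $w$'', where the block of $x$ is at $v$. If $v$ is under $w$, nothing changes. Otherwise $w$ is strictly under $v$. If $x$ is in a split, its orientation is now known, and it dissolves into singles at the children of $v$. The single of $x$ then moves to $w$.

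The answer to a probe is one constraint of this form. The answer $w$ for two tokens $x,y$ says that both are under $w$ and, if $w$ is internal, that they are under different children. Impose the first two constraints as above. If either block is now strictly under $w$, the third constraint says that the other token is under a specified child of $w$, and is handled in the same way. Otherwise both blocks are at $w$. If they are the same block, the constraint already holds. If they differ, they merge into one split at $w$ with $x$ and $y$ on opposite sides.
\end{proof}

The \emph{type} of a block records its node and, for a split, the sizes of its sides. Under $\mu$, conditional on the answers, the blocks are independent and the law of each depends only on its type. Let $\mathcal T$ be the set of unfinished types with at most $2\lambda$ tokens, so that $|\mathcal T|=O(b\lambda^2)$.

A \emph{reaction} describes a move by the types of the blocks involved, the sides from which its tokens are taken and, for a probe, the site. The reactions allowed are probes of a block with type in $\mathcal T$, and moves between two tokens taken from one or two unfinished blocks with at most $\lambda$ tokens each. The blocks in a reaction thus hold at most $2\lambda$ tokens in all.

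For a reaction $\rho$, let $\Delta_\rho\in\mathbb Z^{\mathcal T}$ be the number of blocks of each type before it, minus the number after it. This vector is a function of the answer. Let $a_\rho$ be its mean under $\mu$.

\begin{definition}
A price vector $\phi\in[0,2\lambda^2]^{\mathcal T}$ is \emph{feasible} if $\langle\phi,a_\rho\rangle\le1$ for every reaction $\rho$. Let $\Lambda$ be the largest price that a feasible vector gives to a single at the root.
\end{definition}

A reaction produces at most $2\lambda$ blocks. Hence, for a fixed $\rho$ and any $\phi\in[0,2\lambda^2]^{\mathcal T}$, the possible values of $\langle\phi,\Delta_\rho\rangle$ lie in an interval of length $4\lambda^3$.

A strategy may also create a \emph{dummy block} of any type, by drawing sites for new fictitious tokens from the law of that type. These sites are used only to compute answers. A move between a real and a dummy token is carried out as a probe. A move with no real token needs no oracle, but is still counted.

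The \emph{history} is the list of answers so far. Every strategy below chooses its actions as a function of the history. Consequently, under $\mu$ and given the history, all blocks remain independent with laws determined by their types, whether or not they contain dummy tokens.

\subsection{Change of distribution}
The next lemma transfers estimates from $\mu$ to $\nu$. It uses the chain rule, the data processing inequality, and Pinsker's inequality $2\epsilon^2\le\KL$ for total variation distance $\epsilon$; see~\cite{cover}.

\begin{lemma}\label{lem:change}
Run a strategy for a bounded number of moves. Give a score to some of the moves, selected according to the preceding history. Suppose that, for each preceding history, the score is a function of the answer, lies in an interval of length $4\lambda^3$, and has mean at most $\alpha$ under $\mu$. Then its expected total under $\nu$ is at most
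\[(\alpha+1/\lambda)Q+2\lambda^7K,\]
where $Q$ is the expected number of scored moves under $\nu$.
\end{lemma}
\begin{proof}
Let $\epsilon_t$ be the total variation distance between the conditional laws of the $t$th answer under $\nu$ and under $\mu$, given the history. The history is the same randomized function of the placement in both cases, so its two laws have relative entropy at most $K$. The chain rule and Pinsker's inequality give $\E_\nu\sum_t\epsilon_t^2\le K/2$. Under $\nu$, a score has conditional mean at most
\[\alpha+4\lambda^3\epsilon_t\le\alpha+1/\lambda+4\lambda^7\epsilon_t^2.\]
The result follows by summing over the scored moves.
\end{proof}

\subsection{Lower bound from prices}
\begin{lemma}\label{lem:dual}
$N\Lambda\le G(\nu)+3N+2\lambda^7K$.
\end{lemma}
\begin{proof}
Take an optimal deterministic strategy for $\nu$ that never repeats a move. Whenever a split with more than $\lambda$ tokens appears, insert a probe of one of its tokens against a site under its node. This dissolves the split. The original strategy ignores the extra answers.

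By Lemma~\ref{lem:blocks}, each split dissolved in this way was built by at least $\lambda$ mergers, and no merger is counted twice. The expected number of moves is therefore $Q\le(1+1/\lambda)G(\nu)$. Every move is now a reaction, or involves only finished tokens and changes nothing. Here a move with one finished token is regarded as a probe.

Let $\phi$ attain $\Lambda$, and score each move by the fall in the total price of the blocks. The scores sum to $N\Lambda$. Lemma~\ref{lem:change} with $\alpha=1$ gives
\[N\Lambda\le(1+1/\lambda)^2G(\nu)+2\lambda^7K,\]
and the result follows from $G(\nu)\le N\lambda$.
\end{proof}

\subsection{The pricing strategy}
The \emph{pricing strategy} keeps a pool of unfinished blocks, which is initially empty. Let $z_\tau$ be the number of blocks of type $\tau$ in the pool. The current prices are
\[\phi=z/\gamma,\qquad\text{where }\gamma=5\lambda^3.\]
The strategy repeatedly applies the first of the following rules that is applicable.
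\begin{enumerate}
\item If $\phi_\tau>2\lambda^2$ for some $\tau$, remove a block of type $\tau$ and locate its tokens by heavy probes.
\item If $\langle\phi,a_\rho\rangle>1$ for some reaction $\rho$, perform $\rho$ on blocks from the pool, creating dummy blocks for any that are missing. Return the resulting unfinished blocks to the pool.
\item If some real token has not yet been admitted, add it to the pool as a single at the root.
\item Locate all tokens in the pool by heavy probes, and stop.
\end{enumerate}
Ties are broken by a fixed rule. The main result of this section is the following.

\begin{theorem}\label{thm:game}
For every $\nu$, the expected number of moves of the pricing strategy is at most
\[G(\nu)+O(N+\lambda^7K+\lambda^9b).\]
\end{theorem}
\begin{proof}
Let $L=\|z\|_2^2/(2\gamma)$, which starts at $0$ and is never negative.

Rule~1 uses at most $2\lambda^2$ moves. Since $z_\tau\ge2\lambda^2\gamma+1$, it lowers $L$ by $(2z_\tau-1)/(2\gamma)\ge2\lambda^2$.

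Rule~2 replaces $z$ by $z+D-\Delta_\rho$, where $D$ counts the new dummy blocks. A dummy of type $\tau$ is needed only if $z_\tau=0$, or if $z_\tau=1$ and two such blocks are required. Hence $\langle z,D\rangle\le1$. Also $\|D-\Delta_\rho\|_1\le2\lambda+4\le3\lambda$. The change in $L$ is therefore
\[\frac{\langle z,D-\Delta_\rho\rangle}{\gamma}+\frac{\|D-\Delta_\rho\|_2^2}{2\gamma}\le-\langle\phi,\Delta_\rho\rangle+\frac1\lambda.\]

Rule~3 is reached only when $\phi$ is feasible, so it raises $L$ by at most $\Lambda+1$.

Stop the strategy after any fixed number of rule applications, or just before Rule~4 if that is earlier. Let $Q_1$ and $Q_2$ be the expected numbers of moves made under Rules~1 and~2. Give each move under Rule~2 the score $-\langle\phi,\Delta_\rho\rangle$. At those moves all prices are at most $2\lambda^2$, so Lemma~\ref{lem:change} applies with $\alpha=-1$. It gives
\[0\le\E_\nu L\le N(\Lambda+1)-Q_1-(1-2/\lambda)Q_2+2\lambda^7K.\]
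By Lemma~\ref{lem:dual} and $G(\nu)\le N\lambda$,
\[Q_1+Q_2\le(1+4/\lambda)\bigl(G(\nu)+4N+4\lambda^7K\bigr)\le G(\nu)+O(N+\lambda^7K).\]
The bound does not depend on when the strategy was stopped. It therefore holds for the whole run, and Rule~4 is reached with probability one. At that point the pool has at most $2\lambda^2\gamma|\mathcal T|=O(\lambda^7b)$ blocks, each of which needs at most $2\lambda^2$ probes.
\end{proof}

\subsection{Low answers}
Call a node of $B$ \emph{low} if it is a site or the parent of a site. When the game is played with distance queries, a low answer may not be recognized and must then be searched for. This subsection bounds the length of those searches.

For a token $x$ in a single, let $u_x$ be the node of that single. For a token in a split, let $u_x$ be the child of the split's node under which $x$ actually lies. As the game proceeds, $u_x$ only moves down.

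A move between $x$ and $y$ is a \emph{descent} if its answer $w$ is under both $u_x$ and $u_y$. In that case let $u$ be the lower of those two nodes. The \emph{surprise} of a move is
\[Z=\log_2\frac{q(u)}{q(w)}\]
if it is a descent between real tokens, $w$ is low, and $q(w)<q(u)/2$. For all other moves $Z=0$. Note that $0\le Z\le\lambda$.

The surprise is a function of the history and the answer. Indeed, for a token $x$ in a split at $v$, the answer $w$ is under $u_x$ exactly when it is strictly under $v$, and then $w$ determines $u_x$.

\begin{lemma}\label{lem:surprise}
Under $\nu$, the expected total surprise of the pricing strategy is $O(N+\lambda^7K+\lambda^9b)$.
\end{lemma}
\begin{proof}
Each real token $x$ has two \emph{targets}: its site and the parent of its site. A low answer to a move between two tokens is a target of one of them. For each target $t$ of $x$, define
\[\psi(x,t)=\sqrt{\min\{1,q(t)/q(u_x)\}}.\]
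This lies in $[0,1]$ and never decreases.

First work under $\mu$, and consider a move between real tokens $x$ and $y$. Condition on the history, on $u_x$ and $u_y$, on the site of $x$, and on the move being a descent. Then $y$ is distributed according to $q$ restricted to the sites under $u$.

Let $t$ be a target of $x$ with $r=q(t)/q(u)<1/2$. The answer is $t$ with probability at most $r$. This target therefore contributes at most $r\log_2(1/r)\le2\sqrt r$ to the expected surprise.

Let $v$ be the lowest ancestor of $t$ with $q(v)\ge q(u)/2$. With probability at least $1/2$, the token $y$ is under $v$. In that case the move leaves $u_x$ strictly under $v$, and $\psi(x,t)$ rises from at most $\sqrt r$ to at least $\sqrt{2r}$. Its expected rise is thus at least $\sqrt r/5$. The same holds with $x$ and $y$ exchanged.

Let $\Psi\in[0,2N]$ be the sum of $\E_\mu[\psi(x,t)\mid\text{history}]$ over all real tokens and their targets. Score every move by $Z$ minus ten times the rise in $\Psi$. By the preceding estimates, the score has conditional mean at most $0$ under $\mu$. A move affects at most $4\lambda$ terms of $\Psi$, so the score lies in an interval of length $41\lambda\le4\lambda^3$.

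Applying Lemma~\ref{lem:change} to longer and longer initial parts of the run gives
\[\E_\nu\sum Z\le20N+Q/\lambda+2\lambda^7K,\]
where $Q$ is the expected number of moves. Theorem~\ref{thm:game} and $G(\nu)\le N\lambda$ complete the proof.
\end{proof}

\section{Upper bound on the query algorithm}\label{sec:upper}
\subsection{From a tree to a game}
Let $A$ be a set of $m$ leaves of a clock tree $R$, with $2\le m<n$. The \emph{skeleton} $S$ is the tree formed by $A$ and the lowest common ancestors of its pairs, with one extra edge running upward from its root. The maximal subtrees of $R$ that contain no leaf of $A$ are the \emph{hanging subtrees}. Since $R$ is binary, each is attached at an interior point of an edge of $S$. The \emph{cell} $C_e$ is the set of leaves in the subtrees attached to edge $e$.

Form $B$ by subdividing each edge $e$ of $S$ with a node $s_e$, and giving $s_e$ a new leaf child $c_e$. The node on the extra edge is the root. There are $b=3m-1$ sites, namely the leaves in $A$ and the nodes $c_e$. The other $N=n-m$ leaves of $R$ are the tokens, and those in $C_e$ are placed at $c_e$. Let $\nu$ be uniform over the placements with exactly $|C_e|$ tokens at each $c_e$.

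For distinct leaves $x,y$ of $R$, let $w$ be the lowest common ancestor of their sites in $B$. There are three cases.
\begin{enumerate}
\item[(a)] If $w$ is a node of $S$, then $x\wedge y=w$.
\item[(b)] If $w=c_e$, then both leaves are in $C_e$.
\item[(c)] If $w=s_e$, then exactly one is in $C_e$, and $x\wedge y$ is the point where its hanging subtree is attached.
\end{enumerate}
In cases (b) and (c), $w$ is low and $x\wedge y$ is not a node of $S$.

The informed algorithm must pay separately for the game and for each hanging subtree.

\begin{lemma}\label{lem:additive}
For every choice of $A$, with $H$ ranging over the hanging subtrees,
\[G(\nu)+\sum_H\OPT(H)\le\OPT(R)+3N.\]
\end{lemma}
\begin{proof}
Run an optimal informed algorithm on a uniformly random labelling. Call a query \emph{inner} if its two leaves lie in the same hanging subtree, and \emph{outer} otherwise.

Fix $H$ and condition on the labelling outside it. The labelling of $H$ is uniform, and affects only the answers to queries inside $H$. The algorithm thus acts as an informed algorithm for $H$. It makes at least $\OPT(H)$ queries inside $H$ in expectation.

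It remains to play the game with at most $3N$ more moves than there are outer queries. The player, who may depend on $R$ and $A$, gives the labels at random to the tokens and the leaves of $A$, and simulates the informed algorithm. Imagine the tokens at each $c_e$ matched uniformly at random to the leaves of $C_e$, so that the labelling of $R$ is uniform. The player samples this matching only as needed. To \emph{expose} a token known to be at $c_e$ is to give it a uniformly random unused leaf of $C_e$. The leaves of $A$ count as exposed.

A query between exposed labels is answered without a move. For any other query, the player makes the corresponding move. In case (a), this gives the distance. In case (b), the player exposes both tokens and so obtains the distance. In case (c), it suffices that the token in $C_e$ be exposed. If it is not, one probe against $c_e$ identifies it, and it is then exposed.

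Each move made for an inner query exposes a new token, and so does each extra probe. These account for at most $2N$ moves. The output of the informed algorithm determines the site of every token, and $N$ final probes confirm those sites and end the game.
\end{proof}

Conversely, an algorithm that knows only the skeleton can play the game.

\begin{lemma}\label{lem:simulate}
Given $S$ with its labels and heights, a run of the pricing strategy with $M$ moves can be carried out with at most $M+8N+2\sum Z$ distance queries.
\end{lemma}
\begin{proof}
To probe $x$ against $a\in A$, query $d(x,a)$. This finds $x\wedge a$ on the path above $a$. If it is a node of $S$, it is the answer. If it is inside an edge $e$, the answer is $s_e$.

To probe $x$ against $c_e$, probe it against a leaf of $A$ below $e$. A result strictly above $s_e$ is kept, the result $s_e$ is replaced by $c_e$, and a result strictly under $s_e$ is replaced by $s_e$. Thus any probe costs one query.

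The simulation privately records the sites that it discovers. A move involving a dummy token or a recorded token is carried out as a probe. For any other move between $x$ and $y$, query $d(x,y)$. If $d(x,y)/2$ is the height of an internal node of $S$, then that node is the answer, because heights are distinct. Otherwise case (b) or (c) holds, and the low answer $w$ is found by the following private probes.

At most two probes determine $u_x$ and $u_y$. If neither is under the other, they determine $w$. Otherwise let $u$ be the lower, say $u=u_y$. One probe of $x$ against a site under $u$ either returns $w$ or shows that the move is a descent. In the latter case, apply heavy probes to $x$ and $y$ in turn, starting from $u$, until $w$ is determined. After $\lfloor\log_2(q(u)/q(w))\rfloor+1\le Z+2$ rounds, each token is located or confined to a node of mass less than $q(w)$. If $w$ is a site, both are then located. If not, they are confined under different children of $w$. Either way $w$ is known.

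One more probe finds a token of the pair that is at $c_e$, and this token is recorded. The procedure uses at most $8+2Z$ extra queries. It is needed at most $N$ times, since each use records a new token. Only $w$ is passed to the pricing strategy, whose run is therefore unaffected.
\end{proof}

\subsection{The query algorithm}
For a tree with $n$ leaves, put
\[\lambda=\lceil\log_2n\rceil,\qquad m=\lceil n/\lambda^9\rceil,\qquad m'=\lceil n/\lambda\rceil.\]
Let $n_0$ be a constant such that $\lambda\ge4$ and $6\lambda^{10}\le n$ for all $n\ge n_0$. Trees with fewer than $n_0$ leaves are inferred by the pivot algorithm. Larger trees are inferred as follows.
\begin{enumerate}
\item Choose a uniformly random set $A$ of $m$ leaves. Infer $S$ by the pivot algorithm, and form $B$.
\item Draw $m'$ tokens independently and uniformly, with replacement. Locate them by heavy probes, using equal masses for the sites. If $J_c$ of the draws are at site $c$, set
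\[q(c)=\frac{J_c+1}{m'+b}.\]
\item Renumber all $N$ tokens in a fresh random order. Run the pricing strategy on them, as in Lemma~\ref{lem:simulate}.
\item Query each token in $C_e$ against a leaf of $A$ below $e$. The answers partition the tokens into hanging subtrees, and give the points at which those are attached.
\item If every hanging subtree has at most $3\lambda^{10}$ leaves, infer each one recursively. Otherwise infer $R$ by the pivot algorithm.
\end{enumerate}
Since $m'+b\le n\le2^\lambda$, the requirement $q(c)\ge2^{-\lambda}$ holds. Conditional on Steps~1 and~2, the placement in Step~3 has distribution $\nu$. Standard estimates show that $\nu$ is close enough to $\mu$.

\begin{lemma}\label{lem:estimate}
For every $A$, the expectation of $K$ over Step~2 is $O(b\lambda)$.
\end{lemma}
\begin{proof}
Let $p(c)$ be the fraction of the tokens at $c$, and let $h(p)$ be the entropy of $p$. The number of placements with these frequencies is at least $(N+1)^{-b}e^{Nh(p)}$, by the method of types~\cite{cover}. Hence
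\[K\le b\ln(N+1)+N\,\KL(p\,\|\,q)\le b\ln(N+1)+N\Bigl(\sum_c\frac{p(c)^2}{q(c)}-1\Bigr).\]
Each $J_c$ is binomial, so for $p(c)>0$,
\[\E\frac1{J_c+1}=\frac{1-(1-p(c))^{m'+1}}{(m'+1)p(c)}\le\frac1{(m'+1)p(c)}.\]
The expected value of the sum is thus at most $(m'+b)/(m'+1)$, whence $\E K\le b\ln(N+1)+Nb/m'=O(b\lambda)$.
\end{proof}

The main result of this paper can now be proven.

\begin{theorem}\label{thm:main}
The query algorithm infers every clock tree without error, in expected polynomial time. For every clock tree $R$ with $n\ge3$ leaves and every labelling, its expected number of queries is at most
\[\OPT(R)+O\bigl(\min\{n\log^*n,\ \OPT(R)\}\bigr).\]
\end{theorem}
\begin{proof}
The output is correct because the skeleton, the hanging subtrees and their points of attachment determine $R$.

Fix $A$. Steps~1, 2 and~4 use $O(n)$ expected queries. By Theorem~\ref{thm:game} and Lemmas~\ref{lem:surprise}, \ref{lem:simulate} and~\ref{lem:estimate}, the expected cost of Step~3 is at most
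\[G(\nu)+O(N+\lambda^7\E K+\lambda^9b)=G(\nu)+O(n).\]
By Lemma~\ref{lem:additive}, there is then an absolute constant $C'$ such that Steps~1 to~4 have expected cost at most
\begin{equation}\label{eq:level}
\OPT(R)-\sum_H\OPT(H)+C'n.
\end{equation}

A given subtree with more than $3\lambda^{10}$ leaves avoids $A$ with probability at most $e^{-3\lambda^{10}m/n}\le n^{-3}$. Hence Step~5 resorts to the pivot algorithm with probability at most $n^{-2}$, which adds $O(1)$ to the expected cost.

Define $\ell(n)=1$ for $n<n_0$, and $\ell(n)=1+\ell(3\lambda^{10})$ otherwise. This function is non-decreasing and is $O(\log^*n)$. Let $W(R)=\min\{n\ell(n),2\Phi(R)\}$. It will be shown by induction that the expected cost is at most $\OPT(R)+CW(R)$, for a sufficiently large constant $C$. For $n<n_0$ this follows from Lemma~\ref{lem:rough}.

Suppose that Step~5 recurses. Each $H$ then has $n_H\le3\lambda^{10}\le n/2$ leaves, so
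\[\sum_Hn_H\ell(n_H)\le n\ell(n)-n.\]
At most one hanging subtree or leaf of $A$ is reached from the root without crossing a light edge. Hence at least $n/2$ leaves have a light edge above them that is not inside a hanging subtree, and $\sum_H\Phi(H)\le\Phi(R)-n/2$. Together these give $\sum_HW(H)\le W(R)-n$.

Adding the inductive bounds for the hanging subtrees to~\eqref{eq:level} gives at most $\OPT(R)+CW(R)-(C-C')n$. When Step~5 does not recurse, \eqref{eq:level} satisfies the same bound, because $W(R)\ge n$. For large $C$, the last term absorbs the $O(1)$ above, which completes the induction. The stated bound follows since $\Phi(R)\le16\,\OPT(R)$.

Finally, there are polynomially many reactions. Each has fewer than $2b$ possible answers, whose probabilities are computed from $q$ by summing over at most four orientations of the splits involved. All vectors $a_\rho$ can therefore be tabulated in polynomial time. Each rule application takes polynomial time, and their expected number is polynomial by Theorem~\ref{thm:game} and Lemma~\ref{lem:estimate}.
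\end{proof}

Combining this with Lemma~\ref{lem:rough} gives the following.

\begin{corollary}
On any sequence of clock trees with $\Phi(R)=\omega(n\log^*n)$, the query algorithm uses $(1+o(1))\OPT(R)$ queries in expectation.
\end{corollary}

For example, if $N_L(v)/N_S(v)$ is bounded then $\Phi(R)=\Theta(n\log n)$, and the ratio is $1+O(\log^*n/\log n)$. The corollary also covers trees so unbalanced that $\Theta(n\log\log n)$ queries are optimal.

\subsection{Trees with general weights}\label{sec:general}
Now let $T$ be an unrooted tree with positive weights, whose internal nodes have degree three. Call $T$ \emph{generic} if, for each leaf $r$, the internal nodes lie at distinct distances from $r$. For each topology, this excludes only finitely many hyperplanes of weights.

Here the competitor is told the topology and the weights of the internal edges, but not the weights of the edges at the leaves. Some such restriction is needed. Lengthening those edges by known amounts gives no information to an uninformed algorithm. Yet it can make all leaf distances distinct, so that an algorithm given the weighted tree needs only $O(n)$ queries.

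Let $\OPT^*(T)$ be the optimal cost of such a competitor, measured as the supremum, over the weights of the leaf edges, of its expected number of queries under a random labelling.

\begin{corollary}
There is a single algorithm that infers every generic $T$ with at most $\OPT^*(T)+O(n\log^*n)$ expected queries, in expected polynomial time.
\end{corollary}
\begin{proof}
Choose a leaf $r$, query it against all others, and let $M$ be the largest answer. Lengthen the other leaf edges so that all other leaves are at distance $M$ from $r$. Deleting $r$ and rooting at its neighbour gives a clock tree $R$, with distances
\[d(x,y)+2M-d(r,x)-d(r,y).\]
Each query to $R$ costs one query to $T$, and $R$ together with the first $n-1$ answers determines $T$. Theorem~\ref{thm:main} thus gives a total of $\OPT(R)+O(n\log^*n)$.

The lengthened tree is one of the inputs allowed in the definition of $\OPT^*(T)$. An informed algorithm for $R$ can simulate any competitor on that input, answering $M$ to every query involving $r$. Hence $\OPT(R)\le\OPT^*(T)$.
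\end{proof}

\section{Lower bounds}
\subsection{The additive term}
The additive term in Theorem~\ref{thm:main} is optimal apart from the factor $\log^*n$.

\begin{theorem}
Suppose that $j$ nodes of a clock tree $R$ have exactly three leaves under them. Any algorithm that is correct on all clock trees makes at least $\OPT(R)+j/3$ expected queries on a random labelling of $R$. For every $n\ge3$, there are trees with $j=\lfloor n/3\rfloor$.
\end{theorem}
\begin{proof}
Assume that no query is repeated, and let $v$ be such a node. Two of its leaves are siblings. That pair must be queried, since otherwise the height of their parent could be changed slightly without detection.

Condition on the algorithm's random choices and on the labelling outside the subtree of $v$. The sibling pair is uniform among the three pairs of labels under $v$, and only queries to those pairs depend on it. With probability $1/3$, the other two pairs are therefore queried first. Both answers then identify $v$, from which an informed algorithm can deduce the third answer. An informed algorithm that simulates the given one and skips these queries saves $j/3$ in expectation.

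For the last claim, join $\lfloor n/3\rfloor$ three-leaf trees and the remaining leaves along a path.
\end{proof}

\subsection{Hein's algorithm}
Hein's algorithm~\cite{hein,gardiner} inserts the leaves one at a time, guided by a complexity $f$. A leaf has $f=0$. A rooted binary tree whose child trees have complexities $f_1\ge f_2$ has $f=\max\{f_1,f_2+1\}$. For each insertion, the current unrooted tree is split at an \emph{edge root} that minimizes the larger complexity of the two sides. The search moves away from that edge. At each node, it first compares the new leaf with a leaf of the child tree of larger complexity.

\begin{theorem}
For all large $n$, there is a clock tree $R$ with $n$ leaves and $\OPT(R)=O(n)$ on which Hein's algorithm makes $\Omega(n\log n)$ queries for a fraction $1-o(1)$ of the insertion orders, however ties are broken.
\end{theorem}
\begin{proof}
A rooted caterpillar is a binary tree in which each internal node has a leaf child. If it has at least two leaves, its complexity is $1$.

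Let $h=\lfloor\frac13\log_2n\rfloor$ and $t=\lceil\log_2^2n\rceil$. Let $D_i$ be the complete binary tree with $2^i$ leaves, each replaced by a caterpillar with $t$ leaves. Let $U_0$ be a caterpillar, and let $U_i$ have child trees $D_i$ and $U_{i-1}$. The child trees of $R$ are $U_h$ and a second copy of $D_h$. Choose the size of $U_0$ to give $n$ leaves in all, and choose any valid heights.

Only $M=O(n^{1/3}\log^2n)$ leaves lie outside $U_0$. Each leaf of $U_0$ therefore has at most one light edge above it. Hence $\Phi(R)\le n+M\log_2n$, and $\OPT(R)=O(n)$ by Lemma~\ref{lem:rough}.

In a random order, a given caterpillar has fewer than two leaves among the first $\lceil n/2\rceil$ with probability at most $t2^{1-t}$. With probability $1-o(1)$, this happens to none of them. From then on, the current tree has the form above, with possibly shorter caterpillars, and $f(D_i)=f(U_i)=i+1$.

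Splitting between $U_h$ and the second copy of $D_h$ gives two sides of complexity $h+1$. Splitting at any edge inside or directly above $U_{h-1}$ gives a side in which both copies of $D_h$ are child trees of one node. That side has complexity at least $h+2$, so no such edge is the edge root.

The search for each later leaf of $U_0$ thus passes downward through the roots of $U_{h-1},\dots,U_1$. Since $f(D_i)>f(U_{i-1})$, it queries a leaf of $D_i$ for every $1\le i\le h-1$. There are at least $\lfloor n/2\rfloor-M$ such insertions, each costing at least $h-1$ queries.
\end{proof}

\section{Conclusion}
This paper has shown that the most an algorithm can gain from being told a clock tree is between $\Omega(n)$ and $O(n\log^*n)$ queries. One polynomial-time algorithm is consequently optimal to first order on all such trees that need $\omega(n\log^*n)$ queries. Hein's algorithm is not within any constant factor of optimal, because it favours subtrees of high complexity even when almost no leaves lie in them.

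Two restrictions remain. The proof needs distinct heights, so that an answer identifies a node, and it therefore does not cover hop counts. It also needs binary branching. At a node with three or more children, the answers can form a large graph colouring constraint that no single probe resolves. Whether a ratio tending to one is possible in either case is open.

The result is asymptotic, and the threshold $n_0$ is far beyond practical sizes. The factor $\log^*n$ comes only from restarting the game in each hanging subtree. A strategy that refined its skeleton without restarting might achieve $\OPT+O(n)$, which would be best possible.

\begin{thebibliography}{99}
\bibitem{afshani} P.~Afshani, J.~Barbay and T.~M. Chan. Instance-optimal geometric algorithms. \emph{Journal of the ACM}, 64(1), 2017.
\bibitem{bastide} P.~Bastide and C.~Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. arXiv:2306.05979.
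\bibitem{brodal} G.~S. Brodal, R.~Fagerberg, C.~N.~S. Pedersen and A.~\"Ostlin. The complexity of constructing evolutionary trees using experiments. In \emph{Proc.\ ICALP}, 2001.
\bibitem{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem{devroye} L.~Devroye, G.~Lugosi and P.~Zwiernik. Learning latent tree models with small query complexity. arXiv:2408.15624, 2024.
\bibitem{gardiner} J.~Gardiner, L.~L.~H. Andrew, J.~Gan, J.~Honorio and S.~W. Umboh. Optimal bounds on a tree inference algorithm. arXiv:2412.03138, 2024.
\bibitem{hein} J.~J. Hein. An optimal algorithm to reconstruct trees from additive distance data. \emph{Bulletin of Mathematical Biology}, 51(5):597--603, 1989.
\bibitem{jiang} L.~Jiang and J.~Walrand. Stable and utility-maximizing scheduling for stochastic processing networks. In \emph{Proc.\ Allerton Conference}, 2009.
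\bibitem{king} V.~King, L.~Zhang and Y.~Zhou. On the complexity of distance-based evolutionary tree reconstruction. In \emph{Proc.\ SODA}, 2003.
\bibitem{neely} M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{tassiulas} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Transactions on Automatic Control}, 37(12):1936--1948, 1992.
\end{thebibliography}

\end{document}
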